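# Unbiased Divide and Conquer for Multi-Goal RL

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic environment with horizon $H$, optimal goal-reaching values can be computed in about $\log H$ rounds, by joining paths at subgoals. Whether this divide-and-conquer principle has an unbiased version in stochastic environments was left open by Park et al. (2026). We give such a version, and determine how fast it can be. First, we split a Dirac mass off each transition and sum its contribution algebraically, with a value measure indexed by two goals. The resulting operator converges to the optimal values, even with infinitely sparse rewards. If the environment departs from its likeliest transition at most $\kappa$ times in expectation, with $2\le\kappa\le H$, then constant accuracy takes $O(\kappa\log(2H/\kappa))$ rounds. Next, we prove a matching lower bound for every scheme built from monotone operations, with no complexity assumption. So a bounded number of random events costs only a constant factor, while value iteration is optimal among these schemes when noise is unrestricted.

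---

A Bellman backup moves reward information by one step. With horizon $H$, temporal difference methods therefore stack about $H$ value estimates on top of each other.

*Divide and conquer* avoids this in goal-reaching tasks. The value of going from $s$ to $g$ is assembled from the values of two half-trips, so each round doubles the distance covered (Kaelbling, 1993; Jurgenson et al., 2020). *Transitive RL* (Park et al., 2026) made this work at scale; see also Jeon and Lee (2026). These methods rely on deterministic dynamics, and Park et al. ask whether a similar technique can learn unbiased values in stochastic environments. Chowdhury et al. (2026) combine it with temporal differences and reweighted hindsight goals. To our knowledge, the number of rounds needed in the presence of noise has not been determined.

We approach this question with three ideas that Blier and Ollivier (2021) introduced against vanishing rewards. Dirac terms are computed exactly instead of sampled. Values are measures over goals, and are maximized as measures. The goal that steers the policy is kept separate from the goal that is rewarded. Here the first idea is applied to the *dynamics*, and the third makes the doubling exact.

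This paper proves the following.

- Adding Bellman backups to the transitive update removes its bias, but can take $\Omega(H)$ rounds even with one expected random event (Theorem 1).
- A doubling update on two-goal measures is unbiased in every environment, and takes $O(\kappa\log(2H/\kappa))$ rounds (Theorems 2 and 3).
- This is optimal among monotone schemes, up to a constant factor, over the whole range of $\kappa$ (Theorem 3). A lower bound of the same order survives arbitrary precomputation on the dynamics (Theorem 4).

## 1 Multi-Goal Value Learning and Long Horizons

**Definition.** The state space $\mathcal S$ and goal space $\mathcal G$ are standard Borel spaces, and the action set $\mathcal A$ is finite. A state $s$ achieves the goal $\varphi(s)$. The transition kernel $P(ds'|s,a)$ has mass at most $1$; missing mass ends the episode. The discount is $\gamma=1-1/H$, with $H\ge2$.

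Following Blier and Ollivier (2021), the reward is the Dirac measure $\delta_{\varphi(s)}$, and the optimal Bellman operator is
$$
TV(s,dg)=\delta_{\varphi(s)}(dg)+\gamma\sup_a\int P(ds'|s,a)\,V(s',dg),
$$
where the supremum is a supremum of measures. The iterates $T^k0$ increase to the *optimal value measure* $V^*$, which satisfies $TV^*=V^*$ and may have infinite mass. We write $V(s,g)$ for $V(s,\{g\})$. Thus $V^*(s,g)\le H$ is the ordinary optimal value for the reward $1_{\varphi(s)=g}$. A method is *unbiased* if $V^*$ is a fixed point and its iterates converge to $V^*$.

**Counting surprises.** Fix a measurable *nominal successor* $f(s,a)$, and let $p(s,a)=P(\{f(s,a)\}|s,a)$. In finite spaces, $f(s,a)$ is a most likely next state. Any other outcome is a *surprise*. Let $\kappa_P$ be the bounded solution of
$$
\kappa_P(s)=\max_a\Big[1-p(s,a)+\gamma\int P(ds'|s,a)\,\kappa_P(s')\Big].\tag{1}
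$$
The environment *has at most $\kappa$ surprises* if $\kappa_P\le\kappa$ everywhere. Deterministic environments have $\kappa=0$. A slip probability $\eta$ at each step gives $\kappa=\eta H$. Every environment has at most $H$ surprises.

**Monotone schemes.** To count rounds we need a model of what a round can do. Let the spaces be finite, let $n=|\mathcal S||\mathcal A|\lceil H\rceil$, and fix a constant $c\ge10$.

A *monotone formula* is a binary tree whose internal nodes are arbitrary nondecreasing functions of two extended real variables. A *monotone scheme* computes tables in successive rounds. Each new entry is a monotone formula of depth at most $c\log_2n$ in the inputs, constants, and entries from earlier rounds. The number of entries is unrestricted.

One round can thus take sums, products, maxima, minima or soft maxima over all states, actions or subgoals. A Bellman backup is one round. So are the squaring of a transition matrix and the transitive update below. Extracting a greedy policy by an argmax is not monotone.

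**Known bounds.** Papadimitriou and Tsitsiklis (1987) solve deterministic problems by path doubling, and show that stochastic ones are P-complete. The log-space interactive proofs of Goldwasser et al. (2015) imply that approximation is P-hard too. These obstructions are conditional, and are not quantified by the noise level. The lower bound of Goyal and Grand-Clément (2023) concerns first-order methods, which exclude doubling. For a *fixed* policy, doubling is available through the Bellman–Newton operator (Blier et al., 2021).

Monotone depth lower bounds are known for connectivity (Karchmer and Wigderson, 1990) and for AND–OR reachability (Raz and McKenzie, 1999; Bonet et al., 2000). Replacing each AND by a coin flip turns the latter into bounds for MDPs, but only at exponentially small error. Our lower bound holds at constant error.

## 2 Transitive Updates in Stochastic or Deterministic Environments

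Let goals be states of a finite space. Set $U(s,g)=\max_\pi\mathbb E\,\gamma^{\tau_g}$, where $\tau_g$ is the hitting time of $g$. The *transitive update* is
$$
U(s,g)\leftarrow\max_wU(s,w)\,U(w,g).
$$
In a deterministic environment, initialize it with $1$ on the diagonal, $\gamma$ on the other edges and $0$ elsewhere. After $k$ rounds it is exact up to distance $2^k$.

**Bias in stochastic environments.** If every observed transition is treated as an edge, luck is counted as control. The freeze action of Blier and Ollivier (2021) jumps to a uniformly random state and stays there. It looks like a one-step path to every goal.

**Bellman backups restore correctness but not speed.** The inequality $U(s,g)\ge U(s,w)U(w,g)$ remains true with noise (see Myers et al., 2024). It is therefore safe to take the better of a backup and a shortcut. We even grant exact values for all subgoals. Set $U_k(g,g)=1$ and, for $s\neq g$, set $U_0(s,g)=0$ and
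$$
U_{k+1}(s,g)=\max\Big\{\gamma\max_a\sum_{s'}P(s'|s,a)U_k(s',g),\ \max_{w\ne g}U(s,w)U_k(w,g)\Big\}.\tag{2}
$$

**Theorem 1.** *For every integer $H\ge2$ there is an environment with one action and at most one surprise, and there are states $s,g$ with $U(s,g)\ge1/4$, such that $U_k(s,g)\le0.82\,U(s,g)$ for all $k\le H/2$.*

The proof is in Appendix A. A shortcut through $w$ discards the trajectories that miss $w$, although they may still reach $g$. An exact doubling rule has to keep their value.

## 3 Divide and Conquer via Dirac Transitions

### 3.1 Taking Out the Dirac Part

Fix an integer $J\ge1$ and let $\rho=1-2^{-J}$. The *duration* $\ell(s,a)$ is the least $\ell\in\{1,\dots,2^J\}$ with $\rho^\ell\le\gamma p(s,a)$. If there is none, set $\ell=\infty$ and $\rho^\infty=0$. Then
$$
\gamma P(ds'|s,a)=\rho^{\ell(s,a)}\,\delta_{f(s,a)}(ds')+N(ds'|s,a),\qquad N\ge0.\tag{3}
$$
Given a value estimate $V$, we move the remainder $N$ into the reward:
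$$
R_V(s,a,dg)=\delta_{\varphi(s)}(dg)+\int N(ds'|s,a)\,V(s',dg).\tag{4}
$$
What is left is a deterministic problem with measure-valued rewards.

The only expectation over transitions occurs in (4). From an observed transition $(s,a,s')$, an unbiased estimate of it is
$$
\delta_{\varphi(s)}+\gamma V(s')-\rho^{\ell(s,a)}V(f(s,a)),
$$
with $V(s')=0$ if the episode ended. Neither Dirac term is sampled.

Equation (3) is a regular splitting (Puterman, 1994, §6.3). The closest algorithm is operator splitting value iteration (Rakhsha et al., 2022), which plans in an approximate model with corrected rewards and converges when that model is accurate enough. Here the remainder is nonnegative, so no such condition is needed.

### 3.2 Unbiased Doubling with Infinitely Sparse Rewards

**The two-goal measure.** To give all edges the same discount $\rho$, we use nodes $(s,i)$, meaning "$i$ ticks before arriving at $s$", with $i\in\{0,\dots,2^J-1,\infty\}$. There are two kinds of edges.

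- From $(s,0)$, action $a$ pays $R_V(s,a,dg)$ and leads to $(f(s,a),\ell(s,a)-1)$.
- From $(s,i)$ with $i\ge1$, one edge pays $0$ and leads to $(s,i-1)$. Here $\infty-1=\infty$.

Let $M_j(x,w,dg)$ be the supremum of the $\rho$-discounted payments over all paths of $2^j$ edges from $x$ to $w$. Pairs joined by no such path are omitted from all suprema.

The subgoal $w$ is where the nominal path must end, while $g$ is where reward is counted. So $M_j$ retains the value, for $g$, of all trajectories that leave the path before $w$. This is the information that (2) loses.

> **Algorithm 1: $\delta$-doubling.** Start from $V_0=0$. Given $V=V_k$, one *phase* consists of three steps.
>
> 1. Compute $R_V$. Let $M_0(x,w,dg)$ be the supremum of the payments of the edges from $x$ to $w$.
> 2. For $j=0,\dots,J-1$, set
> $$M_{j+1}(x,w,dg)=\sup_z\big[M_j(x,z,dg)+\rho^{2^j}M_j(z,w,dg)\big].$$
> 3. Set $V_{k+1}=\Phi V$, where
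> $$\Phi V(s,dg)=\sup_{(s',i)}\big[M_J((s,0),(s',i),dg)+\rho^{2^J+i}\,V(s',dg)\big].$$

All these suprema have finitely many terms, even in continuous spaces, because $\mathcal A$ is finite.

**Theorem 2.** *In every environment, $\Phi V^*=V^*$ and $T^k0\le V_k\le V^*$ as measures. In particular $V_k$ increases to $V^*$.*

*If the environment has at most $\kappa$ surprises, let $k_0=\lceil16\kappa+4H2^{-J}+2\rceil$. Then for all $s$ and $g$,*
$$
0\le V^*(s,g)-V_k(s,g)\le2^{-\lfloor k/k_0\rfloor}\sup_{s'}V^*(s',g).
$$

The proof is in Appendix B. The rate does not depend on the state space or on how sparse the goal is. The proof also applies to any bounded nonnegative reward in place of $1_{\varphi(s)=g}$.

**Example: the tabular case.** Let $1\le\kappa\le H$ and $J=\lceil\log_2(2H/\kappa)\rceil$. A phase takes $J+2$ rounds, and $k_0\le21\kappa$. An error of $\varepsilon\max_{s'}V^*(s',g)$ is therefore reached in
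$$
O\big(\kappa\log(2H/\kappa)\log(2/\varepsilon)\big)
$$
rounds, with tables of size polynomial in $n$.

### 3.3 The Optimal Number of Rounds

Algorithm 1 runs a whole new doubling for each surprise. One could hope to share this work and finish in $O(\kappa+\log H)$ rounds. No monotone scheme does so.

Let $\mathcal R(H,\kappa)$ be the least $R$ with the following property. For all finite $\mathcal S,\mathcal A$ and all $\varphi,s,g$, there is an $R$-round monotone scheme, with the entries of $P$ as inputs, whose output is within $\frac18\max_{s'}V^*(s',g)$ of $V^*(s,g)$ whenever $P$ has at most $\kappa$ surprises.

**Theorem 3.** *For $H\ge200$ and $2\le\kappa\le H$,*
$$
\mathcal R(H,\kappa)=\Theta\big(\kappa\log(2H/\kappa)\big),
$$
*with constants depending only on $c$. The lower bound already holds with $H^{O(1)}$ states and actions.*

For bounded $\kappa$ this is $\log H$, as in the deterministic case. For $\kappa=H$ it is $H$, the cost of value iteration. In general, it is the order of the number of bits needed to say at which of $H$ steps the $\kappa$ surprises occur.

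The lower bound does not come only from restricting how $P$ is used.

**Theorem 4.** *For $H\ge200$ and $2\le\kappa\le H$, there is a fixed kernel $P$, with $H^{O(1)}$ states and actions and at most $\kappa$ surprises, and a state $s_0$, such that the following holds. Let a monotone scheme depend arbitrarily on $P$ and take the rewards $1_{\varphi(s)=g}$ as inputs. If it computes $V^*(s_0,g)$ within $1/8$ for every goal region $\varphi^{-1}(g)$, then it has $\Omega(\kappa\log(2H/\kappa))$ rounds.*

In Theorem 4, all state-to-state values, option models and successor measures of $P$ are available for free. The accuracy there is absolute, and Algorithm 1 attains it with an extra factor $\log H$.

The proofs are in Appendix C. They use the simulation method of Raz and McKenzie (1999), which turns a scheme into a procedure that inspects a value table at $O(1)$ places per round. The new ingredient is an adversary who answers these inspections consistently, while being wrong at the start state by a constant. Each answer costs the adversary one bit of the entropy of the trajectory.

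## 4 Limitations and Future Work

The lower bounds concern monotone schemes. They do not cover policy iteration or general neural network training. In Theorem 3 the termination probability $1-\sum_{s'}P(s'|s,a)$ is not an input; Theorem 4 has no such restriction.

The upper bound concerns exact updates. It does not address sampling or function approximation error, and we report no experiments. The two-goal table has one more index than a transitive table. For nonatomic parts of $V^*$, we prove convergence but no rate beyond that of value iteration.

Finally, Gaussian noise makes every step a surprise, however small its variance. A speed-up in that regime would have to use some further structure, such as smoothness.

## 5 Conclusion

Divide and conquer has an unbiased form in stochastic environments. It is obtained by treating the Dirac part of the dynamics exactly and keeping the subgoal apart from the rewarded goal. It takes $\Theta(\kappa\log(2H/\kappa))$ rounds at constant accuracy, and no monotone scheme is faster in the worst case.

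## A Proof of the Theorem on Transitive Updates

The environment has two lanes. Its states are $(t,b)$ with $0\le t<H$ and $b\in\{0,1\}$, together with an absorbing goal $g$. Each step increases $t$ and switches lane with probability $1/H$. From $t=H-1$ the agent moves to $g$. There is at most one surprise, and $U((t,b),g)=\gamma^{H-t}\ge1/4$.

The probability of being in a specified lane after $i\le H$ steps is at most
$$
\tfrac12\big(1+(1-2/H)^i\big)\le\tfrac12\big(1+e^{-2i/H}\big)\le1-0.4\,i/H\le e^{-0.4i/H}.
$$
The middle inequality follows from convexity in $i/H\in[0,1]$.

Let $a_k(t)=\max_bU_k((t,b),g)/\gamma^{H-t}$. We show by induction that
$$
a_k(t)\le e^{-0.4(H-t-k)/H}.
$$
This holds for $k=0$. In (2), the backup contributes at most $a_k(t+1)$, or $1$ if $t=H-1$. A shortcut through level $t+i$ contributes at most $e^{-0.4i/H}a_k(t+i)$. Each of these is at most $e^{-0.4(H-t-k-1)/H}$.

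For $k\le H/2$ we get $a_k(0)\le e^{-0.2}<0.82$, which proves Theorem 1. ∎

## B Proofs of Theorems on $\delta$-Doubling

### B.1 The Fixed Point

All kernels below are increasing limits of finite kernels. This class is closed under sums, integration and finite suprema. Finitely many such measures have $[0,\infty]$-valued densities with respect to a common finite measure, and their supremum has the pointwise maximum as density. Hence addition distributes over finite suprema. We use the convention $0\cdot\infty=0$.

By distributivity and induction on $j$, step 2 of Algorithm 1 computes the supremum over paths that defines $M_j$. For a kernel $W$ on nodes, put
$$
D_VW(x)=\sup_{\text{edges }x\to x'}\big[\text{payment}+\rho W(x')\big],\qquad\tilde V(s,i)=\rho^iV(s).
$$
Distributivity also gives $\Phi V(s)=(D_V^{2^J}\tilde V)(s,0)$. Since $N\ge0$, the operator $\Phi$ is monotone. By (3) and (4),
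$$
D_V\tilde V(s,0)=TV(s),\qquad D_V\tilde V(s,i)=\tilde V(s,i)\quad(i\ge1).\tag{5}
$$

If $TV=V$, then (5) gives $D_V\tilde V=\tilde V$, so $\Phi V=V$. Thus $\Phi V^*=V^*$. By monotonicity, $V_k$ is nondecreasing in $k$ and $V_k\le V^*$.

If $V\le TV$, then (5) shows that the iterates $D_V^j\tilde V$ increase, so $\Phi V\ge TV$. This applies to $V=T^k0$. By induction,
$$
V_{k+1}=\Phi V_k\ge\Phi(T^k0)\ge T^{k+1}0.
$$

### B.2 The Rate

We bound the error by the probability that $k$ phases are completed before the horizon, and then use a form of Markov's inequality.

Fix $g$. Evaluation at $\{g\}$ commutes with suprema, so we work with bounded functions. Write $Nh(s,a)=\int h\,dN(\cdot|s,a)$, and similarly for $P$.

First,
$$
N1(s,a)\le4(1-p(s,a))+2^{-J}.\tag{6}
$$
Indeed, if $\ell$ is finite, its minimality gives $\rho^\ell\ge\rho\gamma p$. Then $N1\le\gamma(1-\rho p)\le1-p+2^{-J}$. If $\ell=\infty$, then $\gamma p<\rho^{2^J}\le1/e$. As $\gamma\ge1/2$, this gives $p<3/4$, so $N1\le1\le4(1-p)$.

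Let $u=4\kappa_P+H2^{-J}$. From (1), (6) and $1+\gamma H=H$,
$$
N1(s,a)+\gamma Pu(s,a)\le u(s)\quad\text{for all }s,a.\tag{7}
$$

An action sequence from $s_0=s$ defines nominal states $s_{t+1}=f(s_t,a_t)$ and times $\tau_0=0$, $\tau_{t+1}=\tau_t+\ell(s_t,a_t)$. Let $t^*$ be the first index with $\tau_{t^*}\ge2^J$. Associate with the sequence the positive linear functional
$$
\mathcal Lh=\sum_{t<t^*}\rho^{\tau_t}Nh(s_t,a_t)+\rho^{\tau_{t^*}}h(s_{t^*}).
$$
Let $\Psi h(s)$ be the maximum of $\mathcal Lh$ over action sequences.

The value $\Phi V(s,g)$ is the maximum over sequences of $\mathcal LV(\cdot,g)$ plus a term that does not depend on $V$. So the errors $e_k=V^*(\cdot,g)-V_k(\cdot,g)$ satisfy $e_{k+1}\le\Psi e_k$.

By (3), $\gamma Ph=Nh+\rho^\ell\,h\circ f$. Multiply the inequality $\gamma P1\le1$ at $(s_t,a_t)$ by $\rho^{\tau_t}$ and sum over $t<t^*$. The sum telescopes to $\mathcal L1\le1$. Doing the same with (7) gives
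$$
\mathcal L(1+u)\le u(s)+\rho^{\tau_{t^*}}\le u(s)+\tfrac12.
$$
With $v=2u+1$, we therefore have $\Psi1\le1$ and $\Psi(1+v)\le v$.

Let $h_k=\Psi^k1\le1$. Then $kh_k\le v$ by induction, because
$$
(k+1)h_{k+1}=\Psi(h_k+kh_k)\le\Psi(1+v)\le v.
$$
Since $v\le k_0/2$, we get $h_{k_0}\le1/2$. Hence $\sup e_{k+k_0}\le\frac12\sup e_k$. This proves Theorem 2. ∎

### B.3 The Upper Bound in Theorem 3

The choice of $f$ and $\ell$ is not monotone in $P$, so we let the scheme maximize over it. Call $(a,s',\ell)$ *admissible* at $s$ if $\ell\in\{1,\dots,2^J,\infty\}$ and $\rho^\ell\le\gamma P(s'|s,a)$. For each triple, put an edge from $(s,0)$ to $(s',\ell-1)$. Its payment is
$$
1_{\varphi(s)=g}+\gamma\sum_{s''\ne s'}P(s''|s,a)V(s'',g)+\big(\gamma P(s'|s,a)-\rho^\ell\big)V(s',g)
$$
if the triple is admissible, and $-\infty$ otherwise. Missing paths also have value $-\infty$.

The last summand, extended by $-\infty$, is a nondecreasing function of the two nonnegative variables $P(s'|s,a)$ and $V(s',g)$. Every table entry is thus a monotone formula of depth at most $10\log_2n$, and a phase takes $J+2$ rounds.

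Identity (5) holds for this larger graph, so its iterates remain below $V^*$. It contains the edges of Section 3.2, so its iterates are above $V_k$. Taking $J=\lceil\log_2(2H/\kappa)\rceil$ and $3k_0\le63\kappa$ phases gives the required accuracy. ∎

## C Proofs of the Lower Bounds

We build a Markov chain on which a false value table is hard to refute (C.1–C.2). We turn it into a separation problem for monotone formulas (C.3), and then into environments (C.4).

### C.1 A Chain of Corridors

Let
$$
K=\lceil\kappa/200\rceil,\qquad B=\lfloor H/(32K)\rfloor,\qquad E=K\log_2B.
$$
Then $K+1\le\kappa$ and $K\le H/100$, so $B\ge\max\{3,H/(64\kappa)\}$. This gives $\log_2(2H/\kappa)\le8\log_2B$. Consequently
$$
2KB+3\le H/8,\qquad E\ge\frac{\kappa\log_2(2H/\kappa)}{1600}.\tag{8}
$$
Set $q=\lfloor E/4\rfloor$, $D=KB$ and $L=4(2D+1)$. Let $r\ge1$ be the least integer with $B^r\ge qL$. Write $[B]=\{1,\dots,B\}$.

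The chain has nodes $(k,\sigma,j)$, with level $0\le k<K$, word $\sigma\in[B]^r$ and position $j\in[B]$. It also has terminal nodes $(K,\sigma,1)$. From $(k,\sigma,j)$:

- with probability $1/(B-j+1)$, it *exits* to $(k+1,\sigma_2\cdots\sigma_rj,1)$;
- otherwise it continues to $(k,\sigma,j+1)$.

Let $\alpha(v,u)$ denote these transition probabilities. The root is $(0,1\cdots1,1)$. The node set $\mathcal N$ has size $\nu=H^{O(1)}$. The height $h(k,\sigma,j)=kB+j-1$ lies in $[0,D]$ and increases by at least $1$ along each edge.

A corridor entered at position $1$ is left at a uniformly random position. So the path from the root is uniform over $B^K=2^E$ possibilities, and at most $2^E$ complete paths start from any node. Moreover, for any nodes $v,u$:

$(\ast)$ *Either there is at most one path from $v$ to $u$, or the chain started at $v$ visits $u$ with probability at most $B^{-r}$.*

Indeed, if the levels differ by at most $r$, the word of $u$ records every exit on the way. If they differ by more, the word at the level of $u$ consists of $r$ independent uniform exits.

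Let $\Lambda=\{0,1/L,\dots,1\}$. A label $\lambda(v)\in\Lambda$ stands for a claimed lower bound on the probability of failure from $v$. The *local condition at $v$* is
$$
\lambda(v)\le\sum_u\alpha(v,u)\lambda(u),\qquad\text{and also }\lambda(v)\ge\tfrac12\text{ if $v$ is the root}.
$$
At a terminal node the sum is empty, so the condition reads $\lambda(v)=0$. No labelling satisfies all the local conditions.

### C.2 The Entropy Adversary

The accounting below is in the spirit of the logarithmic scores of Prover–Delayer games (Beyersdorff et al., 2010).

**Lemma 5.** *An adversary can answer any $q$ adaptive queries for labels so that the local condition holds at every queried node whose successors have all been queried.*

*Proof.* For a set $\Omega$ of paths from a given node, let
$$
\operatorname{Ent}(\Omega)=\sum_{\omega\in\Omega}\Pr(\omega)\log_2\frac{\Pr(\Omega)}{\Pr(\omega)}.
$$
This is $\Pr(\Omega)$ times the conditional entropy of the path. Thus $\operatorname{Ent}(\Omega)\le E\Pr(\Omega)$. For a disjoint union $\Omega=\Omega'\sqcup\Omega''$, the chain rule gives
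$$
\operatorname{Ent}(\Omega)\le\operatorname{Ent}(\Omega')+\operatorname{Ent}(\Omega'')+\Pr(\Omega).\tag{9}
$$

Treat the root as queried at time $0$, and assume later queries are to new nodes. Let $Q_t$ be the set queried up to time $t\le q$. Each queried node receives a real score $\zeta$, defined as follows.

Let $\Omega_t(v)$ be the set of complete paths from $v$ that avoid $Q_t$ after their first node. Let $C_t(v)$ be the expected score of the first node of $Q_t$ met strictly after $v$, counted as $0$ if there is none. Put
$$
A_t(v)=C_t(v)+\frac{(t-q)\Pr(\Omega_t(v))+\operatorname{Ent}(\Omega_t(v))}{E}.
$$
The node $u$ queried at time $t$ receives the score $\zeta(u)=A_t(u)$. This involves only earlier scores, since the chain is acyclic.

By induction all scores are at most $1$. The root has score $1-q/E\ge3/4$. A terminal node has score $(t-q)/E\le0$.

We claim that for $v\in Q_{t-1}$,
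$$
A_t(v)\ge A_{t-1}(v)-B^{-r}.\tag{10}
$$
Let $u$ be the node queried at time $t$. Let $\Pi$ be the set of paths from $v$ to $u$ that avoid $Q_{t-1}$ after $v$, and let $a=\Pr(\Pi)$. Write $\Omega=\Omega_{t-1}(v)$, $\Omega'=\Omega_t(v)$ and $\Omega_u=\Omega_t(u)$.

Then $\Omega=\Omega'\sqcup\Omega''$, where $\Omega''$ consists of a path in $\Pi$ followed by a path in $\Omega_u$. By the Markov property,
$$
\Pr(\Omega'')=a\Pr(\Omega_u),\qquad\operatorname{Ent}(\Omega'')=\Pr(\Omega_u)\operatorname{Ent}(\Pi)+a\operatorname{Ent}(\Omega_u),
$$
and
$$
C_t(v)-C_{t-1}(v)=a\big(\zeta(u)-C_t(u)\big)=\frac aE\Big((t-q)\Pr(\Omega_u)+\operatorname{Ent}(\Omega_u)\Big).
$$
Substituting these identities and then using (9),
$$
\begin{aligned}
E\big(A_t(v)-A_{t-1}(v)\big)&=\Pr(\Omega)+\operatorname{Ent}(\Omega')+a\operatorname{Ent}(\Omega_u)-\operatorname{Ent}(\Omega)\\
&\ge-\Pr(\Omega_u)\operatorname{Ent}(\Pi).
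\end{aligned}
$$
By $(\ast)$, either $\operatorname{Ent}(\Pi)=0$ or $\operatorname{Ent}(\Pi)\le Ea\le EB^{-r}$. This proves (10).

Suppose that a nonterminal node $v$ and all its successors lie in $Q_t$. Then $\Omega_t(v)$ is empty, and $A_t(v)=\sum_u\alpha(v,u)\zeta(u)$. Summing (10) gives
$$
\zeta(v)\le\sum_u\alpha(v,u)\zeta(u)+qB^{-r}\le\sum_u\alpha(v,u)\zeta(u)+\frac1L.\tag{11}
$$

The adversary answers with the label
$$
\lambda(v)=\max\Big\{0,\ \frac{\lfloor L\zeta(v)\rfloor-2(D-h(v))}{L}\Big\}\in\Lambda.
$$
Terminal nodes get $0$. The root gets at least $3/4-(2D+1)/L=1/2$. For $v$ as in (11), every successor has height at least $h(v)+1$, so
$$
\sum_u\alpha(v,u)\lambda(u)\ge\sum_u\alpha(v,u)\zeta(u)+\frac{1-2(D-h(v))}L\ge\zeta(v)-\frac{2(D-h(v))}L.
$$
The left side is also nonnegative, so it is at least $\lambda(v)$. ∎

### C.3 From Queries to Monotone Depth

Let $b=10\nu(L+1)\lceil H\rceil$ and $m=b^8$. Give each node $m$ copies. A *door* at $v$ is a choice of one copy of $v$ and one copy of each successor of $v$. Each door is open (bit $1$) or closed (bit $0$). We use two families of configurations.

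- A *selection* $x\in[m]^{\mathcal N}$ opens exactly the doors all of whose copies are selected by $x$.
- A *labelling* $y\in\Lambda^{\mathcal N\times[m]}$ opens exactly the doors whose copies carry labels satisfying the local condition.

**Lemma 6.** *Let $F$ be a monotone formula whose leaves are constants or nondecreasing functions of single door bits. If $F(x)>F(y)$ for all selections $x$ and all labellings $y$, then $F$ has depth at least $\frac12(q+1)\log_2b$.*

The argument is that of Raz and McKenzie (1999), as organized by Göös et al. (2018), with real-valued gates handled as in Bonet et al. (2000). We give it in full because we need many labels rather than two.

*Proof.* Suppose the depth is $\Delta<\frac12(q+1)\log_2b$.

For a set $X$ of selections and $I\subseteq\mathcal N$, let $X_I$ be the projection of $X$ on the coordinates in $I$. A *line in direction $v\in I$* is a nonempty fibre of $X_I\to X_{I\setminus v}$.

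We maintain a subformula $G$, a set $I$ of unqueried nodes, and nonempty sets $X$ of selections and $Y$ of labellings, such that:

1. $G(x)>G(y)$ for all $x\in X$ and $y\in Y$.
2. For $v\notin I$, $x\in X$ and $y\in Y$, the label $y(v,x_v)$ is the adversary's answer $\lambda(v)$.
3. Every line of $X_I$ has at least $b^6$ points.

Initially $G=F$, $I=\mathcal N$, and $X,Y$ are the full sets. We track
$$
\Gamma_X=|I|\log_2m-\log_2|X_I|,\qquad\Gamma_Y=\ln\big(|\Lambda|^{\nu m}/|Y|\big).
$$
Both are nonnegative and start at $0$. Until $G$ is a leaf, we make a query step if some $v\in I$ has $|X_I|<b^7|X_{I\setminus v}|$, and a descent step otherwise.

*Descent step.* Discard elements of $X$ so that $X\to X_I$ becomes a bijection, without changing $X_I$. Let $G_1,G_2$ be the children of $G$, and let $\theta$ be a median of $G_1$ on $X$.

If at least half of $Y$ has $G_1(y)<\theta$, keep these $y$ and the $x$ with $G_1(x)\ge\theta$, and move to $G_1$. Otherwise keep the $y$ with $G_1(y)\ge\theta$ and the $x$ with $G_1(x)\le\theta$. Monotonicity and invariant 1 then force $G_2(x)>G_2(y)$, and we move to $G_2$. Either way, at least half of each set remains.

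To restore invariant 3, repeatedly delete lines with fewer than $b^6$ points. Let $Z$ be the size of $X_I$ before the step. There are at most $Z/b^7$ lines in each direction, so at most $\nu Z/b\le Z/4$ points are deleted. In total, $\Gamma_X$ grows by at most $2$ and $\Gamma_Y$ by at most $\ln2$.

*Query step.* We will remove $v$ from $I$ while keeping $X_{I\setminus v}$ unchanged. This lowers $\Gamma_X$ by more than $\log_2b$. All descents together add at most $2\Delta<(q+1)\log_2b$. Since $\Gamma_X$ cannot be negative, a $(q+1)$-th query step is never triggered. We may therefore ask the adversary of Lemma 5 for $\lambda(v)$.

Call $j\in[m]$ *good* if at least a fraction $1/(2|\Lambda|)$ of the current $Y$ has $y(v,j)=\lambda(v)$. Take $y$ uniform in $Y$. By Pinsker's inequality, a coordinate that is not good has entropy at most $\ln|\Lambda|-1/(2|\Lambda|^2)$. By subadditivity of entropy, at most $2|\Lambda|^2\Gamma_Y$ indices are not good. We check below that, at all times,
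$$
\Gamma_Y\le18\,b^2\nu^2\ln^2b.\tag{12}
$$
As $b\ge10\nu|\Lambda|$, at most $b^6/2$ indices are then not good.

We build a set $W\subseteq[m]$ greedily. Say that a line in direction $v$ is *hit* if it has a point whose $v$-coordinate lies in $W$. Each line contains at least $b^6/2$ good indices, out of $m=b^8$. So some good $j$ occurs in at least a fraction $1/(2b^2)$ of the lines not yet hit. Add this $j$ to $W$, and restrict $Y$ to $y(v,j)=\lambda(v)$. This adds at most $\ln(2|\Lambda|)\le\ln b$ to $\Gamma_Y$.

Repeat with the new $Y$. There are at most $m^\nu$ lines, so all are hit after at most $17b^2\nu\ln b$ choices.

Now restrict $X$ to $x_v\in W$ and remove $v$ from $I$. Since every line was hit, $X_{I\setminus v}$ is unchanged. Invariant 2 holds by construction, and invariant 3 is preserved by projection.

There are at most $\nu$ query steps. The descents contribute at most $\Delta\ln2\le\nu\ln b$ to $\Gamma_Y$. So $\Gamma_Y$ never exceeds $17b^2\nu^2\ln^2b+\nu\ln b$, which proves (12) by induction over the greedy choices.

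*Conclusion.* When $G$ is a leaf, invariant 1 gives a door that is open for every $x\in X$ and closed for every $y\in Y$. For each node $v$ involved in this door, $x_v$ is constant on $X$. By invariant 3, all these nodes have been queried. By invariant 2, the copies in the door carry the adversary's answers. By Lemma 5 the door is open for every $y\in Y$, a contradiction. ∎

### C.4 The Environments

The states are a start state $s_0$, the copies $(v,j)$, the doors, and a final state $s_\dagger$. The action set is $[m]^2$; unused coordinates are ignored.

- At $s_0$, the agent chooses a copy of the root and moves there.
- At $(v,j)$, it chooses a copy of each successor of $v$ and moves to the corresponding door.
- At an open door of a nonterminal node $v$, it moves to the chosen copy of $u$ with probability $\alpha(v,u)$. At an open door of a terminal node, it moves to $s_\dagger$.
- The episode ends after a closed door or after $s_\dagger$.

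Every entry of $P$ is a constant or a nonnegative multiple of one door bit. At each step, $1-p$ is at most the probability of an exit or of termination. So there are at most $K+1\le\kappa$ surprises. Episodes last at most $2KB+3$ transitions, so by (8) every discount factor incurred is at least $7/8$. Finally, $|\mathcal S|\le2+\nu m+\nu m^3$, which gives $n\le b^{42}=H^{O(1)}$.

**Proof of the lower bound in Theorem 3.** Let $\varphi$ be the identity and $g=s_\dagger$, so that $\max_sV^*(s,g)=1$.

Under a selection $x$, the agent reaches $g$ surely by choosing the selected copies. Hence $V^*(s_0,g)\ge7/8$.

Under a labelling $y$, the probability of reaching $g$ from $(v,j)$ is at most $1-y(v,j)$, for every policy. This follows by backward induction. A closed door gives probability $0$. An open terminal door has $y(v,j)=0$. An open nonterminal door with copies $j_u$ gives at most
$$
\sum_u\alpha(v,u)\big(1-y(u,j_u)\big)\le1-y(v,j).
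$$
A root copy with an open door has label at least $1/2$. Hence the success probability from $s_0$ is at most $1/2$, and $V^*(s_0,g)\le1/2$.

A scheme with error at most $1/8$ thus outputs at least $3/4$ on selections and at most $5/8$ on labellings. If it has $R$ rounds, it unrolls into a monotone formula of depth at most $42cR\log_2b$. Lemma 6 and $q+1\ge E/4$ give
$$
R\ge\frac{E}{336\,c}.
$$
Together with (8), this is the claimed bound. ∎

**Proof of Theorem 4.** Fix the dynamics in which the agent passes through every door. A door configuration now specifies the goal region: $\varphi^{-1}(g)$ is the set of open doors. The inputs of the scheme are then door bits and constants.

The sequence of nodes follows the chain $\alpha$, whatever the policy. So the expected discounted number of doors visited is a constant $\beta$.

Under a selection, the agent can visit only open doors, and $V^*(s_0,g)=\beta$. Under a labelling, the previous proof shows that every policy visits a closed door with probability at least $1/2$. Hence $V^*(s_0,g)\le\beta-\frac12\cdot\frac78$.

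This gap exceeds $2/8$, so a scheme with error at most $1/8$ is strictly larger on selections than on labellings. Lemma 6 again gives $R\ge E/(336c)$. ∎
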